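# Multilevel Prediction-Correction Methods for Pseudomonotone Variational Inequalities with Nonsummable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study solvable variational inequalities in $\mathbb R^n$ with a continuous mapping, allowing both adversarial evaluation errors and a violation of pseudomonotonicity. Their total size is at most a known number $\eta$, and projections are exact. For Lipschitz mappings, the usual contraction argument gives a residual of order $\sqrt\eta$. We give a multilevel prediction-correction method that reaches a residual $O(\eta\sqrt{\log(1/\eta)})$ with $O(\eta^{-2-\tau})$ evaluations, for any fixed $\tau>0$ and independently of $n$. On this class, no deterministic method with a dimension-free number of evaluations guarantees a smaller order. If only a Minty solution is assumed, such methods cannot improve on $\sqrt\eta$. For continuous pseudomonotone mappings and known error bounds tending to zero arbitrarily slowly, a variant of the method converges to a solution.

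**Keywords:** prediction-correction method, extra-gradient method, pseudomonotone, inexact evaluation, variational inequality

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\Omega\to\mathbb R^n$ be continuous. The variational inequality problem asks for $x^*\in\Omega$ with
$$(x-x^*)^TF(x^*)\ge0,\quad\forall x\in\Omega. \tag{1.1}$$
We denote its solution set by $S$. Accuracy is measured by the residual $\|e(x,1)\|$, where $e(x,\beta)=x-P_\Omega[x-\beta F(x)]$.

The extra-gradient method of Korpelevich [16] makes a prediction and then a correction:
$$y^k=P_\Omega[x^k-\beta_kF(x^k)],\qquad x^{k+1}=P_\Omega[x^k-\beta_kF(y^k)].$$
He et al. [13] compared two corrections with an optimized step length, and Bnouhachem et al. [4] added a second predictor. The main theorem of Buranakorn, Farajzadeh and Plubtieng [5, Theorem 3.10] asserts that two such methods converge when $F$ is pseudomonotone and $S\neq\emptyset$.

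With exact evaluations much is known. Solodov and Svaiter [18] proved convergence for continuous pseudomonotone mappings. For Lipschitz mappings, Dang and Lan [9] obtained residual $\varepsilon$ with $O(\varepsilon^{-2})$ evaluations, and Anagnostides et al. [2] gave a method polynomial in $n$ and $\log(1/\varepsilon)$. These arguments use pseudomonotonicity only through the Minty inequality
$$(y-x^*)^TF(y)\ge0,\quad\forall y\in\Omega. \tag{1.2}$$

On the other hand, suppose that each value of $F$ carries an error of norm at most $\eta$. The decrease of $\|x^k-x^*\|^2$ is quadratic in the residual, while the error contributes a term of order $\eta\|y^k-x^*\|$. The argument therefore stops at residual $\sqrt\eta$.

Summable errors are treated by Dong et al. [10], and bounded errors by Zaslavski [19]. For monotone mappings, a bias $\eta$ affects the dual gap only linearly [15], but passing from that gap to the residual again costs a square root. Small residuals under stochastic noise have been obtained by recursive regularization [1, 7]. That technique needs $F+\lambda I$ to be strongly monotone for small $\lambda>0$, which fails for pseudomonotone $F$.

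In this paper we replace the two predictors of [5] by a hierarchy of predictors on nested balls. We prove the following for solvable problems with known error bounds.

1. For Hölder continuous $F$, the residual $O(\eta\sqrt{\log(1/\eta)})$ is reached with a number of evaluations polynomial in $1/\eta$ and independent of $n$. Pseudomonotonicity itself may be violated by an amount included in $\eta$ (Theorem 3.7, Corollary 3.8).
2. For continuous pseudomonotone $F$ and errors $\eta_k\to0$, the whole sequence converges to a solution, with a corresponding residual bound at all late iterations (Theorem 3.10). The case $\eta_k=0$ gives the conclusion of [5] for our method.
3. The order in item 1 is optimal for deterministic methods with a dimension-free number of evaluations. Under (1.2) alone, these methods cannot improve on $\sqrt\eta$ (Theorem 4.2).

For Lipschitz mappings, residual $\varepsilon$ thus tolerates errors of order $\varepsilon/\sqrt{\log(1/\varepsilon)}$ instead of $\varepsilon^2$, at a cost whose exponent is arbitrarily close to that of [9]. We know of no earlier dimension-free residual bound of order below $\sqrt\eta$ for pseudomonotone problems with adversarial errors.

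The use of geometrically varying scales comes from [1, 7]. Subproblems on balls appear in [6], and updating a displacement by projected steps in a ball appears in [8].

## 2 Preliminaries

We use the Euclidean norm. We write $B(z,r)$ for a closed ball, $d_\Omega$ for the distance to $\Omega$, and $N_\Omega(x)$ for the normal cone.

**Definition 2.1.** Let $\eta_1\ge0$. The mapping $F$ is *$\eta_1$-pseudomonotone* if
$$(y-x)^TF(x)\ge0\ \Rightarrow\ (y-x)^TF(y)\ge-\eta_1\|y-x\|,\quad\forall x,y\in\Omega .$$

**Remark 2.2.** The case $\eta_1=0$ is pseudomonotonicity. The class also contains the approximately monotone mappings, which satisfy $(x-y)^T(F(x)-F(y))\ge-\eta_1\|x-y\|$; compare [14].

**Lemma 2.3** [11, 12].

1. $P_\Omega$ is nonexpansive, and $x=P_\Omega(z)$ if and only if $x\in\Omega$ and $z-x\in N_\Omega(x)$.
2. $\|e(x,1)\|\le\|e(x,\beta)\|/\beta$ for $x\in\Omega$ and $0<\beta\le1$.
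3. A variational inequality with a continuous mapping on a nonempty compact convex set has a solution.

Part 1 gives
$$\|e(x,1)\|\le\|F(x)+\xi\|,\quad\forall x\in\Omega,\ \xi\in N_\Omega(x). \tag{2.1}$$

**Definition 2.4.** A point $q$ is *admissible* for a ball $B$ if one of the following holds:

(a) $q\in\Omega$ and $(y-q)^TF(y)\ge-\eta_1\|y-q\|$ for all $y\in\Omega\cap B$;

(b) $\Omega\cap B=\emptyset$ and $d_\Omega(q)\le d_\Omega(y)$ for all $y\in B$.

A unit vector $u$ is a *$(\theta,\alpha)$-cut* for $B(z,r)$ if every $q$ admissible for this ball satisfies
$$u^T\big(q-(z-ru)\big)\le\theta\|q-(z-ru)\|+\alpha r. \tag{2.2}$$

**Lemma 2.5.** *Let $F$ be continuous and $\eta_1$-pseudomonotone. Every ball contains a point admissible for it. A point admissible for a ball is admissible for all balls inside it. Every point of $S$ is admissible for every ball.*

*Proof.* If $B$ meets $\Omega$, take a solution of the variational inequality on $\Omega\cap B$ and apply Definition 2.1. Otherwise minimize $d_\Omega$ on $B$. The other assertions follow from the definitions. ∎

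The first assertion is what pseudomonotonicity provides beyond (1.2). It allows the error to be multiplied by the radius of a small ball instead of the distance to $S$.

## 3 Main Results

Throughout this section, $F$ is continuous and $\eta_1$-pseudomonotone. An evaluation at $x\in\Omega$ returns a vector $\tilde F(x)$ with $\|\tilde F(x)-F(x)\|\le\eta_2$. The errors may depend on the entire history. A number $\eta\ge\eta_1+\eta_2$ is known, and projections and arithmetic are exact.

Fix integers $M\ge200$ and $J\ge1$, and put
$$\theta=\frac1{M^2\sqrt J},\qquad a=\frac1{M^2J},\qquad\lambda=1-\frac1{8M},\qquad\alpha_k=\frac{\lambda^{\max\{0,\,k-6M^2\}}}{M^2}.$$

The following procedure is defined for $0\le j\le J$ and $0<\alpha\le M^{-2}$. It either returns a unit vector or *halts* with a point of $\Omega$. A halt ends all pending calls.

**Procedure 3.1.** $\mathcal P_j(z,r,\alpha)$.

*Case $j=0$.*

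Step 1: Let $y=P_\Omega(z)$. If $\|z-y\|\ge(1-\alpha/2)r$, return $(z-y)/\|z-y\|$.

Step 2: Let $f=\tilde F(y)$ and $x(\beta)=P_\Omega[z-\beta f]$. If $\|z-x(1)\|\le r$, halt with $x(1)$.

Step 3: Find by bisection $\beta\in(0,1)$ with $(1-\alpha/2)r\le\|z-x(\beta)\|\le r$. Put $x=x(\beta)$ and $w=(z-x)/\beta$.

Step 4: If $\theta\|w\|\le\eta+\|\tilde F(x)-f\|$, halt with $x$. Otherwise return $w/\|w\|$.

*Case $j\ge1$.*

Step 1: Let $v_0=0$, and let $T$ be the first index with $\alpha_T\le\alpha/20$.

Step 2: For $k=0,\dots,T$, predict and correct by
$$u_k=\mathcal P_{j-1}\Big(z+\frac rMv_k,\ \frac rM,\ \alpha_k\Big),\qquad v_{k+1}=P_{B(0,M-1)}\Big[v_k-\frac{u_k}2\Big].$$

Step 3: Return $-v_{T+1}/\|v_{T+1}\|$.

**Algorithm 3.2.** Given $z\in\mathbb R^n$ and $R_0>0$, call $\mathcal P_J(z,R,M^{-2})$ for $R=R_0,2R_0,4R_0,\dots$ until a halt occurs. Output the point of that halt.

**Remark 3.3.** The function $\beta\mapsto\|z-x(\beta)\|$ is $\|f\|$-Lipschitz. When the bisection begins, this function is below the target interval at $0$ and above it at $1$. The search thus needs $O(\log(2+\|f\|/(\alpha r)))$ projections and no evaluation of $F$. Also, the ball of each recursive call lies inside the ball of its caller.

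We first examine the lowest level.

**Lemma 3.4.** *A vector returned by $\mathcal P_0(z,r,\alpha)$ is a $(\theta,\alpha)$-cut for $B(z,r)$. If the call halts with $x$, then $x,y\in\Omega\cap B(z,r)$, $\|x-y\|\le r$, and*
$$\|e(x,1)\|\le r+\big(4\eta+2\|F(x)-F(y)\|\big)/\theta. \tag{3.1}$$

*Proof.* Let $u$ be returned, let $x'=z-ru$, and let $q$ be admissible.

Suppose the return occurs in Step 1, and put $d=\|z-y\|$. Since $u\in N_\Omega(y)$,
$$u^T(q-x')=u^T(q-y)+r-d\le d_\Omega(q)+r-d.$$
In case (a) the right side is at most $\alpha r/2$. In case (b) we have $d>r$ and $d_\Omega(q)\le d_\Omega(x')\le d-r$, so it is nonpositive.

Suppose the return occurs in Step 4. Then $x\in\Omega\cap B(z,r)$, so $q$ satisfies (a). Since $w-f\in N_\Omega(x)$,
$$w^T(q-x)\le f^T(q-x)\le\big(\eta_1+\eta_2+\|\tilde F(x)-f\|\big)\|q-x\|\le\theta\|w\|\|q-x\|.$$
As $\|x-x'\|\le\alpha r/2$ and $\theta\le1$, this gives (2.2).

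At a halt, $\|x-y\|\le\|x-z\|\le r$ by nonexpansiveness. Put $D=\|F(x)-F(y)\|$, and put $w=z-x$ if the halt is in Step 2. By (2.1), $\|e(x,1)\|\le\|w\|+\eta+D$. In Step 2 we have $\|w\|\le r$, and in Step 4 we have $\|w\|\le(3\eta+D)/\theta$. This proves (3.1). ∎

The next lemma is the main estimate. Apart from a term controlled by the tolerance $\alpha$, each level increases the angular error by a fraction $O(a)$ only. Since $a$ is proportional to $\theta^2$, we can afford $J$ levels with $\theta$ of order $J^{-1/2}$.

**Lemma 3.5.** *Unless it halts, $\mathcal P_j(z,r,\alpha)$ returns a well-defined vector, which is a*
$$\big(\theta(1+48\alpha+48ja),\ \alpha+a\big)\text{-cut for }B(z,r).$$

*Proof.* The first parameter is always at most $\bar\theta:=2\theta$, and $\bar\theta^2=4a/M^2$. Lemma 3.4 settles $j=0$. Let $j\ge1$, assume the assertion for $j-1$, and suppose no halt occurs.

Use coordinates with origin $z$ and unit length $r/M$, so that the ball is $B(0,M)$. Put
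$$m=M-1,\qquad x_k=v_k-u_k,\qquad a_k=\alpha_k+a\le2/M^2.$$
By induction and Lemma 2.5, every $q$ admissible for this ball satisfies
$$u_k^T(q-x_k)\le\theta_k\|q-x_k\|+a_k,\qquad\theta_k=\theta\big(1+48\alpha_k+48(j-1)a\big). \tag{3.2}$$

*(i) A potential.* For $\|p\|\le M$ define
$$\Phi_p(v)=\|v\|^2-2v^Tp+M^2-1=(M-\|v\|)^2-1+2(M\|v\|-v^Tp). \tag{3.3}$$
On $B(0,m)$ we have $\Phi_p(v)\ge m-\|v\|\ge0$.

Let $s_k=\max\{0,\|v_k-u_k/2\|-m\}\in[0,\frac12]$. Then $v_k-u_k/2=(1+s_k/m)v_{k+1}$, and $\|v_{k+1}\|=m$ if $s_k>0$. Using $M^2-1=m(m+2)$, direct expansion gives
$$\Phi_p(v_k)+u_k^T(p-x_k)-\tfrac34=\Phi_p(v_k-u_k/2)=(1+s_k/m)\Phi_p(v_{k+1})+s_k^2-2s_k.$$
Since $s_k^2-2s_k+\frac34\ge\frac12-s_k$, for every $p\in B(0,M)$ we obtain
$$(1+s_k/m)\Phi_p(v_{k+1})+(\tfrac12-s_k)\le\Phi_p(v_k)+u_k^T(p-x_k). \tag{3.4}$$

*(ii) Decay of the potential.* By Lemma 2.5, fix an admissible $p\in B(0,M)$. Write
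$$\Phi_k=\Phi_p(v_k),\qquad d_k=\|p-x_k\|\le2M,\qquad\epsilon_k=\bar\theta d_k+a_k.$$
By (3.2), $u_k^T(p-x_k)\le\epsilon_k$. Hence
$$\Phi_k\ge\|v_k-p\|^2-1=d_k^2-2u_k^T(p-x_k)\ge d_k^2-2\epsilon_k.$$
It follows that $d_k^2\le2\Phi_k+4\bar\theta^2+4a_k\le2\Phi_k+5a_k$. Using first $d_k\le 2M$, and then $\bar\theta d_k\le d_k^2/(16M)+4M\bar\theta^2$, we get
$$\epsilon_k\le\frac14,\qquad\epsilon_k\le\frac{\Phi_k}{8M}+2a_k. \tag{3.5}$$

Because $0\le s_k\le\frac12$, inequality (3.4) implies
$$\Phi_{k+1}+\tfrac12\min\{1,\Phi_{k+1}/M\}\le\Phi_k+\epsilon_k.$$
Thus $\Phi_{k+1}\le\max\{M,\Phi_k-\frac14\}$. As $\Phi_0<M^2$, we have $\Phi_k\le M$ for $k\ge4M^2$. For these $k$, the second bound in (3.5) gives
$$\Phi_{k+1}\le\Big(1-\frac1{4M}\Big)\Phi_k+2a_k.$$

Put $k_0=5M^2$. The sequence $a_k$ is constant up to $6M^2$, and $T>6M^2$. Therefore
$$\Phi_{k_0}\le Me^{-M/4}+8Ma_{k_0}\le16Ma_{k_0}.$$
If $k\ge k_0$ and $\Phi_k\le16Ma_k$, then $\Phi_{k+1}\le16M\lambda a_k\le16Ma_{k+1}$. Consequently, for $k_0\le k\le T$,
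$$\Phi_k,\ \Phi_{k+1}\le16Ma_k,\qquad\epsilon_k\le4a_k,\qquad s_k\ge\tfrac14. \tag{3.6}$$
The last bound holds because (3.4) gives $\frac12-s_k\le\Phi_k+\epsilon_k\le32/M+8/M^2$.

*(iii) Weights.* Let $W_0=1$, $W_{k+1}=(1+s_k/m)W_k$ and $\Lambda=\sum_{k=0}^TW_k$. Write $\mathbb E$ for the average over $0\le k\le T$ with weights $W_k/\Lambda$.

The number $\mu=(1+\frac1{4M})^{-1}$ satisfies $\mu/\lambda\le1-\frac1{9M}$ and $\mu^{M^2}\le e^{-M/5}$. By (3.6), $W_k\le\mu^{T-k}W_T$ for $k_0\le k\le T$. In particular $W_T\ge4$, and so
$$\Lambda\ge2\sum_{k=0}^TW_ks_k=2m(W_{T+1}-1)\ge MW_T.$$
Since $\lambda^{T-6M^2}=M^2\alpha_T$, we find
$$\frac{k_0W_{k_0}}\Lambda\le5M\mu^{T-k_0}\le5M^3e^{-M/5}\alpha_T\le\alpha_T.$$
Thus the indices $k<k_0$ have total weight at most $\alpha_T$, and $M^2/\Lambda\le\alpha_T$.

Using $\alpha_k\le\lambda^{-(T-k)}\alpha_T$ for the other indices, we obtain
$$\mathbb E\alpha_k\le\alpha_T+\frac{\alpha_T}M\sum_{i\ge0}(\mu/\lambda)^i\le10\alpha_T\le\frac\alpha2. \tag{3.7}$$
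Together with (3.5) and (3.6), this yields
$$\rho:=\frac{M^2}\Lambda+\mathbb E\epsilon_k\le\frac54\alpha_T+2\alpha+4a\le4(\alpha+a)\le\frac8{M^2}. \tag{3.8}$$

*(iv) The average prediction has norm close to one.* Put $\bar u=\mathbb Eu_k$. From $W_{k+1}v_{k+1}=W_k(v_k-u_k/2)$ we get $W_{T+1}v_{T+1}=-\Lambda\bar u/2$. Multiplying (3.4) by $W_k$ and summing gives
$$W_{T+1}\Phi_{T+1}+\Lambda/2-m(W_{T+1}-1)\le\Lambda\rho.$$
Since $\Phi_{T+1}\ge m-\|v_{T+1}\|$, it follows that
$$\|\bar u\|\ge1-2\rho>0. \tag{3.9}$$
Hence the returned vector is well defined and equals $u=\bar u/\|\bar u\|$.

*(v) The new cut.* Let $X=-Mu$. Apply (3.4) with $X$ in place of $p$, multiply by $W_k$, sum, and discard nonnegative terms. This gives
$$\mathbb E\,u_k^T(x_k-X)\le M^2/\Lambda. \tag{3.10}$$

By (3.6), $\Phi_{T+1}\le16Ma_T\le1$, so $\|v_{T+1}\|\ge m-1\ge M/2$. Now (3.3) shows that
$$\Phi_{T+1}\ge\frac{2\|v_{T+1}\|}M(M^2-X^Tp)\ge\frac12\|X-p\|^2.$$
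Therefore $\bar\theta\|X-p\|\le\sqrt{128\,a\,a_T/M}\le\alpha+a$.

Let $q$ be any admissible point. Combine (3.2) and (3.10) with $\|q-x_k\|\le\|q-X\|+\|X-p\|+d_k$ to obtain
$$\bar u^T(q-X)\le(\mathbb E\theta_k)\|q-X\|+\bar\theta\|X-p\|+\rho\le(\mathbb E\theta_k)\|q-X\|+5(\alpha+a).$$
By (3.8) and (3.9), $1/\|\bar u\|\le1+12(\alpha+a)\le2$. After division by $\|\bar u\|$, the constant term is at most $M(\alpha+a)$. By (3.7) and $\mathbb E\theta_k\le2\theta$, the coefficient of $\|q-X\|$ is at most
$$\theta\big(1+24\alpha+48(j-1)a\big)+24\theta(\alpha+a)\le\theta(1+48\alpha+48ja).$$
This is the required cut. ∎

**Lemma 3.6.** *A call of $\mathcal P_j(z,r,\alpha)$ makes at most $2(7M^2)^j/(M^2\alpha)$ evaluations.*

*Proof.* This is clear for $j=0$. For $j\ge1$ we have $\alpha_T>\lambda\alpha/20\ge\alpha/21$. Hence
$$\sum_{k=0}^T\frac1{M^2\alpha_k}\le6M^2+\frac{8M}{M^2\alpha_T}\le\frac{6M^2+168M}{M^2\alpha}\le\frac{7M^2}{M^2\alpha},$$
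and induction applies. ∎

We can now state the main theorem. The algorithm does not need to know the distance to $S$ or the modulus of continuity.

**Theorem 3.7.** *Let $F$ be continuous and $\eta_1$-pseudomonotone, with $S\ne\emptyset$. Let the evaluation errors be at most $\eta_2$, and let $\eta\ge\eta_1+\eta_2$. Put*
$$\bar R=\max\{R_0,\ 4\operatorname{dist}(z,S)\},\qquad\delta=\bar RM^{-J},$$
*and let $\omega$ be the modulus of continuity of $F$ on $\Omega\cap B(z,\bar R)$. Then Algorithm 3.2 stops after at most*
$$2\big(1+\log_2(\bar R/R_0)\big)(7M^2)^J$$
*evaluations. Its output $x$ lies in $\Omega\cap B(z,\bar R)$ and satisfies*
$$\|e(x,1)\|\le\delta+M^2\sqrt J\,\big(4\eta+2\omega(\delta)\big). \tag{3.11}$$

*Proof.* The set $S$ is closed. Let $x^*$ be a point of $S$ nearest to $z$, and put $d=\|z-x^*\|$.

Suppose the call with radius $R$ returns a vector. By Lemma 3.5 it is a $(2/M^2,2/M^2)$-cut. Taking $q=x^*$ in (2.2) gives
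$$R-d\le2(d+2R)/M^2,$$
which is impossible when $R\ge2d$. A halt therefore occurs at the latest for the first trial radius $R\ge2d$, and this radius is at most $\bar R$.

The halt occurs on a ball of radius $RM^{-J}\le\delta$ inside $B(z,\bar R)$. Lemmas 3.4 and 3.6 complete the proof. ∎

**Corollary 3.8.** *In addition, suppose that $\eta>0$, $\operatorname{dist}(z,S)\le R_0/4$, and $\omega(t)\le Lt^\nu$ with $0<\nu\le1$. Put*
$$K=\max\{2,\ R_0/\eta,\ R_0(L/\eta)^{1/\nu}\}.$$
*For each $\tau>0$, suitable $M$ and $J$ give*
$$\|e(x,1)\|\le C_\tau\,\eta\sqrt{\log K}$$
*with at most $C_\tau K^{2+\tau}$ evaluations. The constant $C_\tau$ depends only on $\tau$.*

*Proof.* Take $M\ge200$ with $M^\tau\ge7$, and $J=\lceil\log K/\log M\rceil$. Then $\delta\le\eta$ and $\omega(\delta)\le\eta$. The residual is at most $7M^2\sqrt J\eta$, and the number of evaluations is at most $2(MK)^{2+\tau}$. ∎

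To obtain a convergent sequence, we move the center $z$ by safeguarded extra-gradient steps. Assume that the evaluations in iteration $k$ have errors at most a known $\eta_k\in[0,1)$.

**Algorithm 3.9.**

Step 1: Choose $z^0\in\Omega$, an integer $M\ge200$ and integers $J_k\ge1$. Set $k=0$.

Step 2: Let $x^k$ be the output of Algorithm 3.2 with $z=z^k$, $R_0=1/(k+1)$, $J=J_k$ and $\eta=\eta_k$.

Step 3: Put $\beta_k=\max\{\eta_k^{1/8},(k+1)^{-1/2}\}$, and compute
$$f^k=\tilde F(z^k),\qquad y^k=P_\Omega[z^k-\beta_kf^k],\qquad g^k=\tilde F(y^k).$$

Step 4: If
$$\beta_k\|f^k-g^k\|\le\tfrac12\|z^k-y^k\|\quad\text{and}\quad\sqrt{\eta_k}\,(1+\|y^k\|)\le\|z^k-y^k\|^2, \tag{3.12}$$
set $z^{k+1}=P_\Omega[z^k-\beta_kg^k]$. Otherwise set $z^{k+1}=z^k$. Increase $k$ and go to Step 2.

**Theorem 3.10.** *Let $F$ be continuous and pseudomonotone, let $S\neq\emptyset$, and let $\eta_k\to0$. Then the sequence $\{x^k\}$ of Algorithm 3.9 converges to some $\bar x\in S$. For all large $k$,*
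$$\|e(x^k,1)\|\le M^{-J_k}+M^2\sqrt{J_k}\,\big(4\eta_k+2\omega(M^{-J_k})\big),$$
*where $\omega$ is the modulus of continuity of $F$ on $\Omega\cap B(\bar x,1)$.*

*In particular, suppose $F$ is Hölder continuous with exponent $\nu\in(0,1]$ on bounded sets and $\eta_k>0$. Then $J_k=\lceil\log(1/\eta_k)/(\nu\log M)\rceil$ gives*
$$\|e(x^k,1)\|=O\big(\eta_k\sqrt{\log(1/\eta_k)}\big).$$

*Proof.* Let $x^*\in S$, and suppose (3.12) holds. Lemma 2.3(1), applied to the two projections, gives
$$\begin{aligned}\|z^{k+1}-x^*\|^2\le{}&\|z^k-x^*\|^2-\|z^k-y^k\|^2-\|y^k-z^{k+1}\|^2\\&+2\beta_k(g^k-f^k)^T(y^k-z^{k+1})+2\beta_k(x^*-y^k)^Tg^k.\end{aligned}$$
By (1.2) and (3.12),
$$(x^*-y^k)^Tg^k\le\eta_k\|x^*-y^k\|\le\sqrt{\eta_k}\,(1+\|x^*\|)\|z^k-y^k\|^2.$$
Young's inequality and the first test in (3.12) now yield
$$\|z^{k+1}-x^*\|^2\le\|z^k-x^*\|^2-\Big(\frac34-2\sqrt{\eta_k}\,(1+\|x^*\|)\Big)\|z^k-y^k\|^2. \tag{3.13}$$
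Thus $\|z^k-x^*\|$ is eventually nonincreasing for every $x^*\in S$, and $\{z^k\}$ is bounded. Since $\beta_k\to0$, we have $\|z^k-y^k\|\to0$. Uniform continuity on compact sets then gives $\|f^k-g^k\|\to0$.

We claim that $\liminf\|z^k-y^k\|/\beta_k=0$. Whenever (3.12) fails,
$$\|z^k-y^k\|/\beta_k\le\max\Big\{2\|f^k-g^k\|,\ \beta_k\sqrt{1+\|y^k\|}\Big\},$$
which proves the claim if there are infinitely many failures. Otherwise (3.13) gives $\sum\|z^k-y^k\|^2<\infty$, and the claim follows from $\sum\beta_k^2=\infty$.

By Lemma 2.3, $\|e(z^k,1)\|\le\|z^k-y^k\|/\beta_k+\eta_k$. Hence $\{z^k\}$ has a cluster point $\bar x\in S$. As $\|z^k-\bar x\|$ is eventually nonincreasing, $z^k\to\bar x$.

Finally, Theorem 3.7 gives
$$\|x^k-z^k\|\le\max\{1/(k+1),\ 4\|z^k-\bar x\|\}\to0.$$
So $x^k\to\bar x$, and the residual bounds follow from (3.11). ∎

## 4 Examples and Lower Bounds

The constants above are large, and we make no claim about practical speed. Instead of numerical tests, this section gives examples that can be checked exactly.

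**Example 1.** The loss of a square root occurs for the extra-gradient method with step size $1$. Identify $\Omega=\mathbb R^2$ with $\mathbb C$, and take the monotone mapping $F(x)=i\sigma x$ with $0<\sigma\le\frac12$. Answer evaluations by $\tilde F(x)=\zeta x$, where $\zeta=i\sigma-t$. Then
$$x^{k+1}=(1-\zeta+\zeta^2)x^k.$$
The factor has modulus below $1$ at $t=0$ and above $1$ at $t=\sigma^2$. Choose $t$ between these values so that its modulus is $1$. If $|x^0|=1$, all errors are at most $\eta=2\sigma^2$, while $\|e(x^k,1)\|=\sqrt{\eta/2}$ for every $k$.

**Example 2.** We have not relied on [5, Theorem 3.10], because its algorithm needs a further safeguard even with exact evaluations. Take $\Omega=\mathbb R^2$, $F(x)=(x_1,x_2/2)^T$, $x^0=(1,1)^T$, and the parameters $m_1=0.9$, $m_2=0.3$ used there.

As long as the iteration is defined, its ratio $r_k$ equals $1/2$ and the left side of its second test vanishes. The step size therefore stays equal to $1$. Both predictors and both correction directions have first coordinate $0$. Hence the first coordinate of the iterates stays equal to $1$, although the only solution is $0$.

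For the lower bounds we use the theorem of Benyamini and Sternfeld [3]: the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its unit ball. Composing such a retraction of $\ell^2$ with the projection onto the unit ball gives a $\kappa$-Lipschitz map $Q:\ell^2\to\ell^2$, with $\kappa\ge1$ an absolute constant. It satisfies
$$\|Q(x)\|=1\ \text{ for all }x,\qquad Q(x)=x/\|x\|\ \text{ for }\|x\|\ge1.$$

The next lemma is a resisting-oracle argument in the manner of [17].

**Lemma 4.1.** *Let $H$ be an infinite-dimensional Hilbert space and $G:H\to H$. Consider a deterministic method on $\Omega=\mathbb R^n$ that makes at most $N$ evaluations, where $n\ge2N+3$. There are a linear isometry $U:\mathbb R^n\to H$ and a unit vector $b$ with the following property. If evaluations are answered by $\hat G=U^*GU$, then every query point and the output point satisfy*
$$b^Tx=b^T\hat G(x)=0,\qquad\|\hat G(x)\|=\|G(Ux)\|.$$

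*Proof.* Build $U$ on an increasing sequence of subspaces, starting from $\{0\}$. At a query $x$, extend $U$ isometrically so that its domain contains $x$. Extend it again so that its range contains $G(Ux)$, and answer $U^{-1}G(Ux)$. Treat the output as one more query.

At most $2N+2$ dimensions are used. Choose $b$ orthogonal to them, and extend $U$ to $\mathbb R^n$. ∎

**Theorem 4.2.** *There are absolute constants $c_0,\bar\eta>0$ with the following property. Let $0<\eta\le\bar\eta$, and consider a deterministic method on $\Omega=\mathbb R^n$ making at most $N$ evaluations, where $n\ge2N+3$. Denote its output by $\hat x$.*

1. *There is a $1$-Lipschitz, $\eta$-pseudomonotone $F$ with a solution in $B(0,1)$ such that, with exact evaluations,*
$$\|e(\hat x,1)\|\ge c_0\,\eta\sqrt{\log(1/\eta)}.$$
2. *There is a $1$-Lipschitz $F$ whose unique solution has norm $1$ and satisfies (1.2), such that, with suitable errors of norm at most $\eta$,*
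$$\|e(\hat x,1)\|\ge c_0\sqrt\eta.$$

*Proof.* Here $e(x,1)=F(x)$.

*Part 1.* We have $\langle Q(x),x\rangle\ge\|x\|-2$ and $\langle Q(x),y\rangle\le\|y\|$. Together with Lipschitz continuity, these give
$$\langle Q(x)-Q(y),x-y\rangle\ge-\min\{\kappa\|x-y\|^2,\ 4\}.$$

Put $c=\eta/(8\sqrt\kappa)$ and $r_j=2^{-j-1}$. Let $I$ be the largest integer with $c\kappa\le r_I$. For small $\eta$ we have $I\ge\frac12\log_2(1/\eta)$. On $H=(\ell^2)^I$ define
$$G(x)=c\,\big(Q(x_j/r_j)\big)_{j=1}^I.$$
This map is $1$-Lipschitz and has constant norm $c\sqrt I$. For $t=\|x-y\|>0$, splitting the following sum at $r_j=\sqrt\kappa\,t/2$ gives
$$\langle G(x)-G(y),x-y\rangle\ge-c\sum_j\min\{\kappa t^2/r_j,\ 4r_j\}\ge-8c\sqrt\kappa\,t=-\eta t.$$

Let $F=\hat G$ be given by Lemma 4.1. It is $1$-Lipschitz, and it is $\eta$-pseudomonotone by Remark 2.2. For $\|x\|=1$,
$$x^TF(x)\ge c\Big(1-2\sum_jr_j\Big)>0.$$
A solution of the variational inequality on $B(0,1)$ is therefore interior, and so it is a zero of $F$. Finally, $\|F(\hat x)\|=c\sqrt I$.

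*Part 2.* Put $r=2\sqrt{\kappa\eta}$ and $c=\eta/r$, and apply Lemma 4.1 to $G(x)=cQ(x/r)$. Let $\Pi$ be the projection onto $b^\perp$, and write $x=x'+tb$ with $x'=\Pi x$. With $\varphi(t)=\min\{1,(t-1)^2\}$, define
$$F(x)=\varphi(t)\,\Pi\hat G(x')+(1-\varphi(t))\,c\,P_{B(0,1)}(x'/r)+\eta(t-1)b.$$
Its Lipschitz constant is at most $c\kappa/r+4c+\eta$, which is at most $1$ when $\eta\le1/16$. A zero must have $t=1$ and then $x'=0$, so $b$ is the unique solution.

Since $\langle Q(y),y\rangle\ge-1$ for all $y$,
$$(x-b)^TF(x)\ge-\varphi(t)\,cr+\eta(t-1)^2\ge0.$$
Thus (1.2) holds.

At every query and at $\hat x$ we have $F(x)=\hat G(x)-\eta b$. The answers $\hat G(x)$ therefore have error $\eta$, and $\|F(\hat x)\|\ge c=\frac12\sqrt{\eta/\kappa}$. ∎

**Remark 4.3.** Corollary 3.8 and part 1 of Theorem 4.2 show that $\eta\sqrt{\log(1/\eta)}$ is the exact order attainable by deterministic dimension-free methods on the Lipschitz problems of Section 3.

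The lower bound uses $\eta_1>0$. For exactly pseudomonotone mappings with evaluation errors $\eta\le1$, no method guarantees a residual below $\eta$: take $\Omega=[-1,1]$, $F\equiv\pm\eta$ and $\tilde F\equiv0$. Whether the factor $\sqrt{\log(1/\eta)}$ can be removed on this subclass is not settled here.
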